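# Row-Polar LP-Newton with Parametric Corral Repair: A Nearly Linear Smoothed Pivot Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-polar LP-Newton projects a sequence of points on the objective ray onto the convex hull of the origin and the constraint rows. Li, Matsuno, and Shi bounded the number of projections and left the work inside them open. We repair the corral continuously as the target moves, so that each pivot inserts or deletes one row, and we count all pivots of the run.

Consider an LP with $n$ variables and $m$ constraints whose rows have norm at most one and are then perturbed by Gaussian noise of standard deviation $\sigma\le1$. Including initialization, the method solves it exactly in
$$O\Big(\Big(n+\frac{\sqrt n}{\sigma}\Big)\log m\,\log\frac{m+n}{\sigma}\Big)$$
expected pivots. When the noise is a fixed fraction of the row length, this is $n$ up to logarithms. The published smoothed bounds for the simplex method are cubic in that range, and $n$ pivots are needed just to assemble an optimal basis. A lower bound shows that the estimate is tight for the method, up to logarithms, for every $\sigma\ge2^{-n/8}$.

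## 1 Introduction

Pivoting methods for linear programming are observed to take a number of steps roughly linear in the dimensions of the problem. Smoothed analysis explains why the number is polynomial, but its bounds are far from linear. We show that a variant of LP-Newton has a smoothed pivot count that is nearly linear in the number of variables and polylogarithmic in the number of constraints.

The starting point is Polar LP-Newton (P-LPN) of Li, Matsuno, and Shi (2026). For the constraints $Ax\le\mathbf 1$, P-LPN projects targets on the objective ray onto $\mathcal Q=\operatorname{conv}\{0,a_1,\dots,a_m\}$. Wolfe's algorithm represents each projection by a *corral*, an affinely independent set of generators with positive weights. Li et al. reuse the corral from one target to the next and ask how the inner work can be bounded. In an appendix they also observe that each corral remains valid on an interval of target radii, although their algorithm does not use this fact.

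Parametric-repair P-LPN (PR-P-LPN) moves from one such interval to the next by a ratio test. It has the same targets and projections as P-LPN. Its total work is governed by the number of breakpoints of one curve, the projection of the objective ray onto the feasible region.

About $n$ inactive rows are nearly tight at a typical point of this curve. Allowing each to approach at full speed gives a bound of order $n/\sigma$. The main step of the proof gains a further factor $\sqrt n$. The curve moves orthogonally to the active rows, so the rows that approach quickly can be separated from almost all active rows with a large margin. A set separated in this way has a short description. A set with a short description is unlikely to contain many nearly tight rows and no active one.

The paper makes three contributions.

1. *Parametric repair and initialization.* One pass along the curve supplies every projection of P-LPN. Two passes solve a general LP with no interior point given.
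2. *A nearly linear smoothed bound.* The expected number of pivots is $\widetilde O(n+\sqrt n/\sigma)$, where the tilde hides logarithmic factors (Theorems 1 and 2). For noise of relative size $\epsilon=\sigma\sqrt n\le1$, this is $\widetilde O(n/\epsilon)$.
3. *A matching lower bound.* Both terms are necessary for this method (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 define the curve and the algorithm, Sections 5 and 6 prove the bounds, and Sections 7 and 8 discuss them. Appendix A treats the far end of the curve.

## 2 Related Work

LP-Newton is due to Fujishige et al. (2009), and its inner routine to Wolfe (1976). That routine is exponential in the worst case, both with the minimum-norm insertion rule (De Loera et al., 2020) and with Wolfe's original rule (Disser and Mosis, 2026). Rademacher and Shu (2020) show that the condition measures used in its convergence analysis can remain exponentially bad after perturbation.

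Spielman and Teng (2004) introduced smoothed analysis for the shadow-vertex simplex method. In our notation, Dadush and Huiberts (2020) obtain $O(n^2\sigma^{-2}\log^{1/2}m+n^3\log^{3/2}m)$ pivots. Bach and Huiberts (2025) obtain $O(n^{11/4}\sigma^{-1/2}\log^{7/4}m+n^3\log^2m)$. Up to logarithms, our bound improves the first for all $\sigma$ and the second for $\sigma>n^{-9/2}$. Even for centered Gaussian rows, the expected shadow has size of order $n^{3/2}\sqrt{\log m}$ as $m\to\infty$ (Borgwardt, 1987).

The pivoting scheme itself is classical parametric quadratic programming (Markowitz, 1956; Wolfe, 1959), applied to the regularized LP of Mangasarian and Meyer (1979). What is new here is its analysis. Related solution paths can have exponentially many pieces (Gärtner et al., 2012). For the Lasso with a design of full column rank, Li and Singer (2018) prove a polynomial smoothed bound. Sharma (2026, Appendix J.3) counts Lasso breakpoints by deleting one column and applying Rice's formula, and our Lemma 2 uses the same device.

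Lemma 3 adapts the sampling lemma of Gärtner and Welzl (2001) and the compression argument of Littlestone and Warmuth (1986). Lemma 4 combines it with the perceptron bound of Novikoff (1962). The lower bound uses repeated folding, as in Ben-Tal and Nemirovski (2001). Huiberts et al. (2023) used such folding for smoothed shadow bounds.

## 3 Perturbation Model and the Projection Path

**Problem and perturbation.** Consider
$$\max\{c^Tx:x\in P\},\qquad P:=\{x\in\mathbb R^n:Ax\le b\},$$
with $m\ge3$ rows, $n\ge2$, and a fixed unit vector $c$. The rows are
$$a_j=\bar a_j+\sigma g_j,\qquad\|\bar a_j\|\le1,\qquad0<\sigma\le1,\tag{1}$$
where the $g_j$ are the rows of a standard Gaussian matrix $G$. Larger $\sigma$ reduces to $\sigma=1$ by scaling.

In the *normalized model*, $b=\mathbf 1$. In the *Spielman–Teng model*, $b=\bar b+\sigma g^0$ with an independent standard Gaussian vector $g^0$, and $\|(\bar a_j,\bar b_j)\|\le1$. We treat both by first fixing an arbitrary $b$ with no zero entry.

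Arithmetic is exact, and $C$ denotes absolute constants that may change from line to line. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use three standard facts.

* **(G1)** A $k\times l$ standard Gaussian matrix has expected spectral norm at most $\sqrt k+\sqrt l$. Its norm exceeds $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
* **(G2)** For $t\ge0$, $\varphi(t)\le(1+t)\Phi(-t)$.
* **(G3)** Let $Y$ be a Gaussian process on an interval, with $C^1$ paths and positive variance. The expected number of solutions of $Y(s)=y$ is $\int\mathbb E[\,|Y'(s)|\mid Y(s)=y\,]\,p_s(y)\,ds$, where $p_s$ is the density of $Y(s)$. This is Rice's formula (Azaïs and Wschebor, 2009, Chapter 3).

**The path.** If $P\ne\emptyset$, define $x(s):=\operatorname{Proj}_P(sc)$ for $s\ge0$. It is the feasible point for which
$$x(s)+A^T\lambda(s)=sc\tag{2}$$
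holds with multipliers $\lambda(s)\ge0$ supported on tight rows. The *support* is $S(s):=\{j:\lambda_j(s)>0\}$. A *breakpoint* is a parameter at which some tight row has multiplier zero. Let $N$ be the number of breakpoints, with $N:=0$ if $P=\emptyset$.

For a set $S$ of independent rows, let $\Pi_S$ be the orthogonal projector onto $\ker A_S$, and put
$$p_S:=A_S^T(A_SA_S^T)^{-1}b_S,\qquad x_S(s):=p_S+s\Pi_Sc,\qquad\lambda_S(s):=(A_SA_S^T)^{-1}(sA_Sc-b_S).\tag{3}$$
These formulas give $x(s)$ and its positive multipliers when $S=S(s)$.

**Lemma 1 (Structure of the path).** *Almost surely, the following hold for every feasible subsystem of $Ax\le b$.*

1. *The rows tight at any point are linearly independent, and $\lambda(s)$ is unique and continuous.*
2. *There are finitely many breakpoints, and a parameter prescribed in advance is not one of them.*
3. *The support is constant between breakpoints. At each breakpoint exactly one tight row has multiplier zero, and this row enters or leaves the support.*

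*Proof.* Any $n$ or fewer rows are almost surely independent. Fix $S$ with $|S|\le n$ and condition on $A_S$. For $j\notin S$ and fixed $s$, the equation $a_j^Tx_S(s)=b_j$ has probability zero, because $b_j\ne0$.

Taking $|S|=n$ shows that no $n+1$ rows are tight together. The multipliers are therefore unique. They are locally bounded by (3), and their limits satisfy the optimality conditions, so they are continuous.

The same observation shows that the affine function $s\mapsto a_j^Tx_S(s)-b_j$ has at most one root, and that the root is not a prescribed value. Conditioning also on $a_j$ shows that no other row outside $S$ has the same root. Every breakpoint with support $S$ is such a root. This proves item 2 and the uniqueness of the row $j$ in item 3.

By continuity, the support is locally constant away from breakpoints, and it equals $S$ or $S\cup\{j\}$ on each side of one. Suppose both sides agreed. Then the slack or the multiplier of $j$ would be an affine function that is positive on both sides and zero in between, which is impossible. ∎

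**Two identities.** Differentiating (3) gives, between breakpoints,
$$\frac{d}{ds}\frac{b^T\lambda(s)}{s}=\frac{\|p_{S(s)}\|^2}{s^2}.\tag{4}$$
No row is tight at the origin, so (2) implies $x(s)\ne0$ for $s>0$. With $S=S(s)$, define the *relative velocity*
$$v(s):=\frac{s\Pi_Sc}{\|x(s)\|}=\frac{x(s)-p_S}{\|x(s)\|}.$$
It equals $sx'(s)/\|x(s)\|$ between breakpoints. Since $p_S\perp\Pi_Sc$,
$$\|v(s)\|\le1,\qquad A_Sv(s)=0.\tag{5}$$

## 4 PR-P-LPN: Algorithm and LP Recovery

> **Algorithm 1: Parametric repair**
>
> **Require:** $A,b,c$, and the support $S$ of $x(0)$. If $b=\mathbf 1$, then $S=\emptyset$.
>
> 1. Set $s\gets0$.
> 2. Find the least $s^+>s$ at which a component of $\lambda_S$, or a slack $b_j-a_j^Tx_S$ with $j\notin S$, vanishes.
> 3. If $s^+$ exists, delete or insert that row, set $s\gets s^+$, and go to step 2.
> 4. Set $u\gets(A_SA_S^T)^{-1}A_Sc$, extended by zeros, and $r\gets\Pi_Sc$.
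> 5. If $r=0$, return *Optimal* with $(p_S,u)$. Otherwise return *Unbounded* with $r$.

A *pivot* is one insertion or deletion. By Lemma 1 there are exactly $N$ pivots. With an updated factorization of $A_S$, each costs $O(mn+n^2)$ operations.

On the last piece, multipliers and slacks stay nonnegative for all large $s$. Hence
$$u\ge0,\qquad Ar\le0,\qquad A_Sr=0,\qquad c=A^Tu+r,\qquad c^Tr=\|r\|^2.\tag{6}$$
Together with the feasibility of $x_S(s)$, these relations certify both outcomes.

**Proposition 1 (Projections of P-LPN).** *Let $b=\mathbf 1$. One run of Algorithm 1 supplies all projections of P-LPN in order, and P-LPN has at most $N+1$ outer iterations.*

*Proof.* Suppose $\Lambda:=\mathbf 1^T\lambda(s)>0$. Put $\rho(s):=s/\Lambda$ and $z:=A^T\lambda(s)/\Lambda\in\mathcal Q$. By (2), $\rho(s)c-z=x(s)/\Lambda$. Moreover $x(s)^Tq\le1=x(s)^Tz$ for all $q\in\mathcal Q$. Thus $z=\operatorname{Proj}_{\mathcal Q}(\rho(s)c)$, with corral $S(s)$. The supporting hyperplane at $z$ meets the ray at radius $1/(c^Tx(s))$, which is the P-LPN update.

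By (4), after the first breakpoint $\rho(s)$ decreases continuously and strictly from $\infty$ to $\rho_\infty:=1/(\mathbf 1^Tu)$. If there is no breakpoint, put $\rho_\infty:=\infty$. The radii of P-LPN decrease, so those above $\rho_\infty$ are met in order.

For $0\le\rho\le\rho_\infty$, the point $\rho A^Tu$ lies in $\mathcal Q$. By (6) it is the projection of $\rho c$, with residual $\rho r$. Either the residual is zero or the supporting hyperplane contains the origin, and P-LPN stops in both cases.

Nonterminal iterations have distinct corrals (Li et al., 2026, proof of Theorem 2). The path has at most $N$ nonempty supports, which proves the last claim. ∎

PR-P-LPN is P-LPN with its projections computed in this way.

**Initialization.** For general $b$, Phase I runs Algorithm 1 on the normalized problem
$$\max\{t:Ax-tb\le\mathbf 1\}\tag{7}$$
in the variables $(x,t)\in\mathbb R^{n+1}$. If it returns *Unbounded*, Phase II runs Algorithm 1 on $(A,b,c)$ from the terminal support of Phase I.

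**Proposition 2 (Two-phase correctness).** *In the Spielman–Teng model, almost surely, Phase I either proves $P=\emptyset$ or ends with the support of $x(0)$.*

*Proof.* Apply (6) to (7), and write $r=(r',t)$. If $r=0$, then $u\ge0$, $A^Tu=0$, and $b^Tu=-1$, so $P=\emptyset$.

Otherwise $t=\|r\|^2>0$, $r'=-A^Tu$, and $Ar'\le tb$ with equality on $S$. Thus $r'/t$ and $u/t$ satisfy the optimality conditions at $s=0$. All rows of $S$ are tight and zero is not a breakpoint, so $S=S(0)$. ∎

## 5 Smoothed Pivot Bound

Multiplying $b$ by a positive number only rescales the path. We therefore assume $\max_j|b_j|=1$ and put $\beta:=\min_j|b_j|>0$. For $x\ne0$, define
$$z_j(x):=\frac{b_j-\bar a_j^Tx}{\sigma\|x\|}.$$
A fixed point $x$ satisfies row $j$ with probability $\Phi(z_j(x))$. Superscripts $(j)$ and $(T)$ refer to the system with row $j$, or the rows in $T$, deleted. Terms that refer to the path of an infeasible system are zero.

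### 5.1 The Crossing Rate

Put
$$\chi(s):=\mathbb 1\{v(s)\ne0\}\min\Big\{1,\frac{1+\|p_{S(s)}\|}{\|x(s)\|}\Big\}.$$

**Lemma 2 (Crossing rate).** *There are nonnegative random variables $R_j(s)$, determined by the rows other than $j$, such that*
$$\mathbb EN\le\int_0^\infty\sum_j\mathbb ER_j(s)\,\frac{ds}s.$$
*With $z=z_j(x^{(j)}(s))$, they satisfy*
$$R_j(s)\le\varphi(z)\Big(\frac{|\bar a_j^Tv^{(j)}(s)|}{\sigma}+|z|+1\Big),\qquad R_j(s)\le\frac{Cs}{\sigma\beta},\qquad R_j(s)\le\frac C\sigma\chi^{(j)}(s).\tag{8}$$

*Proof.* If row $j$ is tight with multiplier zero at $s$, then $x(s)=x^{(j)}(s)$ and $a_j^Tx^{(j)}(s)=b_j$. Condition on the other rows. The curve $x^{(j)}$ is then fixed and piecewise affine, and almost surely no solution of this equation is an endpoint of a piece.

Abbreviate $x=x^{(j)}(s)$ and $v=v^{(j)}(s)$. Applying (G3) on each piece gives the integral bound with
$$R_j(s):=\sigma^{-1}\varphi(z)\,\mathbb E_{a_j}\big[\,|a_j^Tv|\bigm|a_j^Tx=b_j\big].$$
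Under this conditioning, $g_j$ is $zx/\|x\|$ plus a standard Gaussian vector in $x^\perp$. The conditional expectation is therefore at most $|\bar a_j^Tv|+\sigma\|v\|(|z|+1)$. This gives the first bound in (8), and also $R_j\le C/\sigma$.

The definition of $z$ gives $\beta/\|x\|\le1+|z|$. Hence $\|v\|\le s/\|x\|\le s(1+|z|)/\beta$. The second bound follows because $\varphi(z)(1+|z|)^2$ is bounded.

For the third bound, write $v=(x-p)/\|x\|$ as in Section 3. The component of $v$ along $x$ contributes at most $|b_j|/\|x\|$ to $|a_j^Tv|$. The orthogonal component has norm at most $\|p\|/\|x\|$ and contributes at most twice that in expectation. Thus $R_j\le(1+2\|p\|)/(\sigma\|x\|)$. Finally, $R_j=0$ when $v=0$. ∎

### 5.2 Nearly Tight Rows

Fix $s>0$, and write $x=x(s)$, $S=S(s)$, and $v=v(s)$. Define
$$h_j:=-\log\Phi(z_j(x)),\qquad H(T):=\sum_{j\in T}h_j.$$
The weight $H(T)$ measures how unlikely fresh copies of the rows in $T$ would be to hold at $x$. When $P=\emptyset$, all random sets below are taken to be empty.

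**Lemma 3 (Weight of inactive sets).**

1. *For fixed $T$ and every nonnegative function $F$ of the rows outside $T$,*
$$\mathbb E\big[Fe^{H(T)}\,\mathbb 1\{P\ne\emptyset,\ T\cap S=\emptyset\}\big]=\mathbb E\big[F\,\mathbb 1\{P^{(T)}\ne\emptyset\}\big].$$
2. $\mathbb E\sum_{j\notin S}h_j\le n+1$.
3. *Let $\pi$ be fixed nonnegative weights on the subsets of $\{1,\dots,m\}$ with sum at most one. Every random set $\widehat T$ disjoint from $S$ satisfies $\mathbb EH(\widehat T)\le\mathbb E\log(1/\pi(\widehat T))$.*

*Proof.* By uniqueness of the multipliers, the event on the left in item 1 occurs exactly when $P^{(T)}\ne\emptyset$ and $x^{(T)}(s)$ satisfies the rows in $T$. On this event $x=x^{(T)}(s)$. Given the other rows, the event has probability $\prod_{j\in T}\Phi(z_j(x^{(T)}(s)))$, which cancels $e^{H(T)}$.

For item 2, put $q:=\Phi(z_j(x^{(j)}(s)))$. The same conditioning gives
$$\mathbb E\big[h_j\mathbb 1\{P\ne\emptyset,\ j\notin S\}\big]=\mathbb E\big[-q\log q\cdot\mathbb 1\{P^{(j)}\ne\emptyset\}\big]\le\mathbb E\big[(1-q)\mathbb 1\{P^{(j)}\ne\emptyset\}\big].$$
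The right side is the probability that $x^{(j)}(s)$ exists and violates row $j$. If $P\ne\emptyset$, every such $j$ lies in $S$. If $P=\emptyset$, every such $j$ lies in every infeasible subsystem, and Helly's theorem provides one with at most $n+1$ rows. Summing over $j$ proves item 2.

Item 1 with $F=1$ gives $\mathbb E[e^{H(T)}\mathbb 1\{\widehat T=T\}]\le1$ for nonempty $T$, and this is trivial for $T=\emptyset$. Thus $\mathbb E[\pi(\widehat T)e^{H(\widehat T)}]\le1$. Jensen's inequality gives item 3. ∎

The next lemma shows that little of this weight lies on rows whose means correlate with the velocity.

**Lemma 4 (Few rows move quickly).** *If $\sigma\sqrt{120\log m}\le\gamma\le1$, then*
$$\mathbb EH\big(\{j\notin S:|\bar a_j^Tv|\ge\gamma\}\big)\le\frac{C(1+\sigma^2n)\log m}{\gamma^2}.$$

*Proof.* We use only (5), which also holds for $-v$. It therefore suffices to bound the weight of $I:=\{j\notin S:\bar a_j^Tv\ge\gamma\}$. We construct an inactive set $\widehat T\supseteq I$ with a short description. If $I=\emptyset$, take $\widehat T:=\emptyset$.

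*Separation.* Let $J:=\{j:\bar a_j^Tv\le\gamma/2\}$. Start from $w=0$. While some pair $(i,j)\in I\times J$ has $w^T(\bar a_i-\bar a_j)\le0$, add $\bar a_i-\bar a_j$ to $w$ for the first such pair.

Each step raises $w^Tv$ by at least $\gamma/2$ and raises $\|w\|^2$ by at most $4$. After $k$ steps, $k\gamma/2\le\|w\|\le2\sqrt k$. The process therefore stops with $k\le16/\gamma^2$.

Let $i_0$ minimize $w^T\bar a_i$ over $I$, and set
$$T_0:=\{j:w^T\bar a_j\ge w^T\bar a_{i_0}\},\qquad E:=T_0\cap S,\qquad\widehat T:=T_0\setminus E.$$
Then $I\subseteq\widehat T$, $\widehat T\cap S=\emptyset$, and $T_0\cap J=\emptyset$.

*Exceptions.* Define $Z:=\max_D(\|G_D\|^2-15|D|\log m)\ge0$, where $D$ ranges over all sets of rows. Apply (G1) with $t^2=4|D|\log m+2y$ and take a union bound over nonempty $D$. With probability at least $1-e^{-y}$, every $D$ satisfies
$$\|G_D\|^2\le3(n+|D|+4|D|\log m+2y).$$
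In that case $Z\le3n+6y$. Hence $\mathbb EZ\le3n+6$.

For $j\in E$ we have $a_j^Tv=0$ and $\bar a_j^Tv>\gamma/2$, so $|g_j^Tv|>\gamma/(2\sigma)$. Consequently,
$$\frac{|E|\gamma^2}{4\sigma^2}\le\|G_E\|^2\le Z+15|E|\log m\le Z+\frac{|E|\gamma^2}{8\sigma^2},$$
and $|E|\le8\sigma^2Z/\gamma^2$.

*Description.* Form a word from the $2k$ indices used in the updates, the index $i_0$, a separator, and the elements of $E$. The separator alone describes the empty set. The word and the deterministic means $\bar a_j$ determine $\widehat T$. Its length is at most $(34+8\sigma^2Z)/\gamma^2$.

Give each word of length $l\ge1$ on these $m+1$ symbols the weight $(2m+2)^{-l}$. The weights sum to one. Let $\pi(T)$ be the total weight of the words describing $T$. Lemma 3(3) now gives
$$\mathbb EH(I)\le\mathbb EH(\widehat T)\le\frac{34+8\sigma^2\mathbb EZ}{\gamma^2}\log(2m+2).\qquad∎$$

### 5.3 The Total Count

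**Lemma 5 (Uniform rate).** *For every $s>0$,* $\ \sum_j\mathbb ER_j(s)\le C(n+\sqrt n/\sigma)\log m$.

*Proof.* Use the first bound in (8), and put $L:=2\sqrt{\log m}$. A term with $|z|>L$ is at most $Ce^{-z^2/4}/\sigma\le C/(m\sigma)$.

To the other terms, apply Lemma 3(1) with $T=\{j\}$. When $j\notin S$, we have $x^{(j)}(s)=x$ and $v^{(j)}(s)=v$. The factor $\varphi(z)$ becomes $\varphi(z)/\Phi(z)$, and
$$\frac{\varphi(z)}{\Phi(z)}\le2(1+|z|)\big(-\log\Phi(z)\big).$$
For $z\ge0$, this follows from (G2), $\Phi(z)\ge1/2$, and $\Phi(-z)\le-\log\Phi(z)$. For $z<0$, it follows from (G2) and $-\log\Phi(z)>1/2$. Therefore
$$\sum_j\mathbb ER_j(s)\le\frac C\sigma+2(1+L)\,\mathbb E\sum_{j\notin S}h_j\Big(\frac{|\bar a_j^Tv|}\sigma+L+1\Big).\tag{9}$$

Put $\gamma_1:=\sqrt{120(\sigma^2+1/n)\log m}$. Use Lemma 3(2) for $\gamma\le\gamma_1$ and Lemma 4 for larger $\gamma$. This gives
$$\begin{aligned}\mathbb E\sum_{j\notin S}h_j|\bar a_j^Tv|&=\int_0^1\mathbb EH\big(\{j\notin S:|\bar a_j^Tv|\ge\gamma\}\big)\,d\gamma\\&\le(n+1)\gamma_1+\frac{C(1+\sigma^2n)\log m}{\gamma_1}\le C(\sqrt n+\sigma n)\sqrt{\log m}.\end{aligned}$$
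Substituting this estimate and Lemma 3(2) into (9) proves the lemma. ∎

**Theorem 1 (Expected number of breakpoints).** *Let the rows satisfy (1), let $b$ be fixed with no zero entry, and put $\beta:=\min_j|b_j|/\max_j|b_j|$. Then*
$$\mathbb EN\le C\Big(n+\frac{\sqrt n}\sigma\Big)\log m\,\log\frac{m+n}{\sigma\beta}.$$

*Proof.* Split the integral of Lemma 2 at $s_-:=\sigma\beta/m$ and $s_+:=((m+n)/\sigma)^{40}$. The part below $s_-$ is $O(1)$ by the second bound in (8).

Above $s_+$, use the third bound in (8) and apply Lemma 6 of Appendix A on each interval $[2^ks_+,2^{k+1}s_+]$. The sum is at most $Cm^{3/2}n^2\sigma^{-2}s_+^{-1/10}=O(1)$.

By Lemma 5, the middle part is at most $C(n+\sqrt n/\sigma)\log m\,\log(s_+/s_-)$. ∎

**Theorem 2 (Smoothed complexity).** *In the normalized model, PR-P-LPN almost surely returns a primal–dual optimum or a recession direction. In the Spielman–Teng model, the two-phase method almost surely returns one of these or a certificate of infeasibility. In both cases the expected total number of pivots is*
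$$O\Big(\Big(n+\frac{\sqrt n}{\sigma}\Big)\log m\,\log\frac{m+n}{\sigma}\Big).$$

*Proof.* Correctness follows from (6) and Propositions 1 and 2. Theorem 1 with $\beta=1$ covers the normalized model. In dimension $n+1$ it also covers Phase I, whose rows $(a_j,-b_j)$ satisfy (1).

For Phase II, condition on $b$ and apply Theorem 1. We have $\mathbb E\max_j|b_j|\le2m$ and $\Pr(\min_j|b_j|\le t)\le mt/\sigma$. Hence $\mathbb E\log(1/\beta)=O(\log(m/\sigma))$. ∎

## 6 A Matching Lower Bound

The construction makes one coordinate oscillate about $1/(\sigma\sqrt n)$ times. Each oscillation switches a constant fraction of $n/4$ further rows in expectation.

**Theorem 3 (Tightness).** *There is an absolute constant $c_0>0$ with the following property. For $n\ge8$ and $2^{-n/8}\le\sigma\le1$, some Spielman–Teng instance with $m\le2n$ makes the two-phase method take at least*
$$c_0\Big(n+\frac{\sqrt n}{\sigma\log^3(2/\sigma)}\Big)$$
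*expected pivots.*

*Proof.* It suffices to attain each term separately.

For the first term, take $m=2n$ and all means zero. The rows positively span $\mathbb R^n$ with probability $1/2$ (Wendel, 1962), and then the LP is not unbounded. The last phase therefore ends with its objective in the span of the support. Almost surely this requires at least $n$ rows, and hence at least $n$ pivots.

*Construction.* The mean rows below have norm at most $2$, including the right-hand side. Halving the system changes $\sigma$ by a factor of two, which affects only $c_0$. Put
$$\varepsilon:=4\sigma\sqrt n,\qquad\delta:=100K^2\varepsilon,\qquad\ell_k:=2^{K-k}\delta,\qquad\omega_k:=12(K-k+1)\ell_k,\qquad\kappa:=\sigma/\delta,$$
where $K$ is the largest positive integer with $K\ell_1\le1/200$. If there is none, then $\sqrt n/\sigma=O(n)$ and we are done. Otherwise,
$$K\le\log_2(1/\sigma)\le n/8,\qquad2^K\ge\frac1{CK^3\varepsilon},\qquad\kappa\sqrt n\le1.\tag{10}$$

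The coordinates are $\xi_0,\dots,\xi_K$, then $w_1,\dots,w_{\lfloor n/4\rfloor}$, and at least $n/2$ idle coordinates. With $q_0:=1$ and $q_k:=\ell_{k+1}$ for $1\le k<K$, the mean constraints are
$$\pm(\xi_{k-1}-q_{k-1})\le\xi_k\quad(1\le k\le K),\qquad\kappa\xi_K+w_j\le0\quad(1\le j\le\lfloor n/4\rfloor).$$
Call the $k$-th pair *level $k$* and the other rows *probes*. There are at most $n/2$ rows.

The objective is $\tilde c^Tx:=\xi_0-\sum_k\omega_k\xi_k$. We parametrize the targets as $s\tilde c$ and consider $s\in[1/2,2]$.

Delete probe $i$. Let $\mathcal G$ be the event that the remaining noise matrix $\sigma[G,g^0]$ has norm at most $\varepsilon$. By (G1) and Markov's inequality, $\Pr(\mathcal G)\ge1/2$. Until the last step, we work on $\mathcal G$ with this reduced system.

*Size of the errors.* Let $\lambda_k^\pm$ be the multipliers of level $k$ and $\nu$ the vector of probe multipliers. Put $\mu_k:=\lambda_k^++\lambda_k^-$, $d_k:=\lambda_k^+-\lambda_k^-$, and $d_{K+1}:=\kappa\mathbf 1^T\nu$.

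For any $\lambda\ge0$, the coordinates of $y:=\bar A^T\lambda$ give $\|\nu\|\le\|y\|$, $\mu_K\le2\|y\|$, and $\mu_k\le\mu_{k+1}+\|y\|$. Hence $\|\lambda\|\le3K^2\|\bar A^T\lambda\|$. Since $3K^2\varepsilon\le1/2$, it follows that $\|\lambda\|\le6K^2\|A^T\lambda\|$. In particular, the system is feasible by Farkas' lemma.

Let $\bar x$ have $\xi_0=1+\ell_1$, $\xi_k=\ell_k$, $w_j=-\sigma$, and zero idle coordinates. It satisfies the mean constraints, and $\|\bar x\|\le2$. For $x=x(s)$,
$$(s\tilde c-x)^T(\bar x-x)=\lambda^T(A\bar x-b)\le3\varepsilon\|\lambda\|\le\|s\tilde c-x\|.$$
Thus $\|s\tilde c-x\|\le\|s\tilde c-\bar x\|+1\le6$, so $\|x\|\le9$ and $\|\lambda\|\le36K^2$.

The constraint errors $\sigma(Gx-g^0)$ therefore have norm at most $\eta:=\delta/(10K)$. The vector $f:=\sigma G^T\lambda$ has norm at most $\delta/2$. In the $\xi$-coordinates, (2) reads
$$\xi_0=s-d_1-f_0,\qquad\mu_k=\xi_k+s\omega_k+d_{k+1}+f_k\quad(1\le k\le K).\tag{11}$$
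In the $w$-coordinates, it shows that a positive $\nu_j$ equals $\kappa\xi_K$ up to one constraint error and one entry of $f$. Hence $0\le d_{K+1}\le\|\nu\|\le|\xi_K|+\delta$.

*Every level is tight.* Feasibility gives $\xi_k\ge-\eta$ for $k\ge1$. If $\mu_k>0$, then
$$\big|\,\xi_k-|\xi_{k-1}-q_{k-1}|\,\big|\le\eta.\tag{12}$$
If $|\xi_{k-1}-q_{k-1}|>\eta$, only the row of level $k$ with the sign of $\xi_{k-1}-q_{k-1}$ can be tight.

Suppose that $0\le k<K$, that $\mu_j>0$ for all $j>k$, and that $|\xi_k-q_k|\le\ell_{k+1}+\eta$. Then (12) gives $|\xi_j|\le\ell_j+\delta/5$ for $j>k$. Substituting into (11) gives
$$\mu_j\le\sum_{l\ge j}(s\omega_l+4\ell_l)\qquad(j>k).\tag{13}$$

We prove $\mu_k>0$ for all $k\ge1$ by descending induction. For $k=K$, (11) gives $\mu_K\ge6\delta-\eta-\delta/2>0$. Let $k<K$. If $\xi_k\ge\ell_k$, then $d_{k+1}\ge0$, and (11) gives $\mu_k>0$. Otherwise (13) applies. Since $\sum_{j>k}\ell_j\le\ell_k$ and $\omega_k-\sum_{j>k}\omega_j\ge12\ell_k$,
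$$\mu_k\ge12s\ell_k-4\ell_k-\eta-\delta/2>0.$$

*Oscillation.* If $|\xi_0-1|\le\ell_1$, then (13) with $k=0$ gives $\mu_j\le56K\ell_j$. In this case $\|\lambda\|\le1$, and (11) gives $|s-1|\le58K\ell_1<1/2$. If $\xi_0>1+\ell_1$, then $d_1\ge0$ and $s>1$. Likewise $\xi_0<1-\ell_1$ implies $s<1$.

It follows that $\xi_0$ crosses all of $[1-\ell_1,1+\ell_1]$ as $s$ goes from $1/2$ to $2$. For $l=0,\dots,2^K$, let $s_l$ be the first parameter in this range with $\xi_0=1-\ell_1+l\delta$.

The exact recursion $\xi_k=|\xi_{k-1}-q_{k-1}|$ maps these values to $\delta$ for even $l$ and to $0$ for odd $l$. By (12), the accumulated error is at most $K\eta=\delta/10$. Thus $\kappa\xi_K(s_l)$ is alternately within $\sigma/10$ of $\sigma$ and of $0$.

*Crossings.* Now restore probe $i$. Along the reduced path,
$$a_i^Tx(s_l)=\kappa\xi_K(s_l)+Y_l,\qquad Y_l:=w_i(s_l)+\sigma g_i^Tx(s_l).$$
By (2), the vector formed by $w_i(s_l)$ and the idle coordinates has norm at most $\varepsilon\|\lambda\|\le\varepsilon$. These coordinates are exchangeable given $\mathcal G$, so $\mathbb E[w_i(s_l)^2\mid\mathcal G]\le32\sigma^2$. Since $g_i$ is independent of the reduced system, $\mathbb E[Y_l^2\mid\mathcal G]\le113\sigma^2$. Hence $|Y_l|,|Y_{l+1}|\le22\sigma$ with conditional probability at least $1/2$.

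Reflect the coordinate $w_i$ in all noise vectors, and then negate $g_i$. This preserves the distribution, the event $\mathcal G$, and the $\xi$-coordinates of the reduced path. It negates every $Y_l$. So, with conditional probability at least $1/4$, the two values $a_i^Tx(s_l)$ and $a_i^Tx(s_{l+1})$ lie in $[-24\sigma,24\sigma]$ and differ by at least $0.8\sigma$.

The independent variable $b_i=\sigma g_i^0$ then falls strictly between them with probability at least $0.8\varphi(24)$. When it does, the reduced path meets the hyperplane of probe $i$ in $(s_l,s_{l+1})$. That parameter is a breakpoint of the full system.

By Lemma 1, different probes give different breakpoints. Summing over $i$ and $l$ yields $\mathbb EN\ge n2^K/C$, and (10) completes the proof. ∎

## 7 Discussion

For $\sigma\ge n^{-1/2}$, Theorem 2 is optimal up to logarithms among all methods that start with an empty active set and insert one row per pivot. The dependence on $m$ is only polylogarithmic, so the bound is strongest on the many-row problems for which the row-polar formulation was designed.

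### Limitations

PR-P-LPN selects rows by a ratio test. The theorems do not bound the work of the original implementations of Li et al., which use Wolfe's greedy insertion rule.

The path moves through faces of all dimensions, so the method is not a simplex method and gives no diameter bound. For $\sigma<n^{-9/2}$ the bound of Bach and Huiberts is smaller up to logarithms. Alternating the steps of the two algorithms attains the smaller bound within a factor of two.

The results count pivots under dense Gaussian noise in exact arithmetic. They do not improve the best arithmetic running times of interior-point methods, and we report no experiments.

## 8 Conclusion

With parametric corral repair, row-polar LP-Newton solves a Gaussian-perturbed LP in $\widetilde O(n+\sqrt n/\sigma)$ expected pivots, and this estimate is tight for the method up to logarithms. The proof rests on the fact that most nearly tight rows are almost orthogonal to the motion of the projection. It remains open whether Wolfe's greedy rule achieves a comparable total, and whether one pivoting method can combine a nearly linear dependence on $n$ with the factor $\sigma^{-1/2}$.

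## Appendix A: The Far End of the Path

For large $s$, the path is likely either to have stopped or to be moving almost radially. The next lemma makes this quantitative.

**Lemma 6 (Tail estimate).** *For any fixed nonempty set of at most $m$ rows satisfying (1), with $0<|b_j|\le1$, and for $t\ge32$,*
$$\mathbb E\int_t^{2t}\chi(s)\,\frac{ds}s\le\frac{Cn^2\sqrt m}{\sigma}\,t^{-1/10}.$$

*Proof.* Put $\delta:=t^{-1/5}\le1/2$, and let $\mathbb B$ be the closed unit ball.

*A moving point is rarely short.* For fixed $s$, let $\mathcal E_s$ be the event that $P\ne\emptyset$, $v(s)\ne0$, and $\|x(s)\|\le\delta s$. We claim
$$\Pr(\mathcal E_s)\le Cn^2\sqrt{m\delta}/\sigma.\tag{14}$$
On $\mathcal E_s$, the projector $\Pi_S$ is nonzero and $\|\Pi_Sc\|\le1/2$. Some member $e$ of a fixed orthonormal basis of $c^\perp$ therefore has $\|\Pi_Se\|^2\ge1/(2n)$.

Fix $e$. For $0\le\theta\le\sqrt\delta$, put $c_\theta:=c\cos\theta+e\sin\theta$, $e_\theta:=dc_\theta/d\theta$, and $x_\theta:=\operatorname{Proj}_P(sc_\theta)$. Let $\Pi_\theta$ be the projector for the support of $x_\theta$. Let $\mathcal B_\theta$ be the event that $P\ne\emptyset$, $\|x_\theta\|\le\delta s$, and $\|\Pi_\theta e_\theta\|^2\ge1/(2n)$.

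The event $\mathcal B_\theta$ is the event $\mathcal B_0$ for the rows rotated by $-\theta$. Rotation preserves the noise distribution and moves each mean by at most $\theta$. The law of $A$ therefore changes by at most $\sqrt m\,\theta/\sigma$ in total variation. Hence $\Pr(\mathcal B_0)\le\Pr(\mathcal B_\theta)+\sqrt{m\delta}/\sigma$.

The curve $x_\theta$ is $s$-Lipschitz. By Lemma 1(2) and Fubini's theorem, almost surely its derivative is $s\Pi_\theta e_\theta$ for almost every $\theta$. Thus
$$\frac d{d\theta}\,e_\theta^Tx_\theta=s\|\Pi_\theta e_\theta\|^2-c_\theta^Tx_\theta.$$
Integrate between the first and last $\theta$ with $\|x_\theta\|\le\delta s$, if there are any. On that interval $\|x_\theta\|\le2s\sqrt\delta$, so $\int\|\Pi_\theta e_\theta\|^2d\theta\le4\delta$. The set of $\theta$ for which $\mathcal B_\theta$ occurs therefore has measure at most $8n\delta$.

Averaging over $\theta$ gives $\Pr(\mathcal B_0)\le8n\sqrt\delta+\sqrt{m\delta}/\sigma$. Summing over $e$ proves (14).

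*The origin is rarely near the boundary of the row hull.* Let $\mathcal C$ be the convex hull of the rows. Let $\mathcal D$ be the event that $\delta\mathbb B\subseteq\mathcal C$ or $\operatorname{dist}(0,\mathcal C)>\delta$. Write $\mathcal C=\mathcal C_0-y$, where $-y$ is the average of the vectors $\sigma g_j$. The vector $y$ is independent of $\mathcal C_0$. Its coordinates are independent, with densities at most $\sqrt m/\sigma$.

If $\mathcal D$ fails, the convex set $\mathcal C_0+\delta\mathbb B$ contains $y$ but does not contain $y+2\delta\mathbb B$. It therefore omits one of the $2n$ points obtained by changing one coordinate of $y$ by $\pm2\delta\sqrt n$. Given $\mathcal C_0$ and the other coordinates, each such event confines that coordinate to an interval of length at most $2\delta\sqrt n$. Hence
$$\Pr(\mathcal D\text{ fails})\le4n^{3/2}\sqrt m\,\delta/\sigma.\tag{15}$$

*The offset is small.* On $\mathcal D\cap\{P\ne\emptyset\}$, we claim
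$$\int_t^{2t}\|p_{S(s)}\|^2\,\frac{ds}{s^2}\le\frac4\delta.\tag{16}$$
If $\delta\mathbb B\subseteq\mathcal C$, every feasible $x$ satisfies $\delta\|x\|\le\max_ja_j^Tx\le1$. Then (16) follows from $\|p_{S(s)}\|\le\|x(s)\|$ and $\delta t\ge1$.

Otherwise some unit vector $d$ satisfies $Ad\le-\delta\mathbf 1$, and so $d/\delta\in P$. By (2), for $s\ge t$,
$$\delta\,\mathbf 1^T\lambda(s)\le\|sc-x(s)\|\le\|sc-d/\delta\|\le2s.$$
Thus $|b^T\lambda(s)/s|\le2/\delta$, and integrating (4) gives (16).

*Combining the estimates.* We always have $\chi\le1$. Outside $\mathcal E_s$, we also have $\chi(s)\le(1+\|p_{S(s)}\|)/(\delta s)$. By (14)–(16) and the Cauchy–Schwarz inequality,
$$\mathbb E\int_t^{2t}\chi(s)\,\frac{ds}s\le\frac{Cn^2\sqrt{m\delta}}\sigma+\frac1{\delta t}+\frac2{\delta^{3/2}\sqrt t}.$$
Substituting $\delta=t^{-1/5}$ proves the lemma. ∎
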